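# Decentralized Bayesian Learning without a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parayil, Bai, George and Gurram analyzed a decentralized unadjusted Langevin algorithm whose gradient steps decay like $k^{-\delta_2}$ and whose consensus steps decay like $k^{-\delta_1}$. Under a log-Sobolev inequality and a bound on gradient disagreement, they obtained KL error $O(k^{-(\delta_2-2\delta_1)})$ for the network average. We remove both hypotheses. Assuming only Lipschitz gradients, we prove that the algorithm converges in KL divergence, at every agent and for every proper posterior, if and only if $2\delta_2-\delta_1>1$. Under a weak Poincaré condition that allows tails $e^{-|w|^s}$ for any $s>0$, we then show that the error of each agent is $(\mathrm{const}+o(1))\,k^{-2(\delta_2-\delta_1)}$, and we give the constant in closed form. For every problem instance this constant is positive at some agent, so the exponent is exact.

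## 1 Introduction

When data are held by many agents, the posterior is a product of factors that no single agent can evaluate. Langevin methods suit this situation, because the gradient of the log-posterior is a sum of local terms. Their analysis usually rests on a log-Sobolev inequality (LSI). That inequality forces Gaussian tails, which a logistic likelihood combined with a Laplace or Student prior does not have.

For the centralized unadjusted Langevin algorithm (ULA), comparison with the diffusion through Girsanov's theorem goes back to [2], and decreasing steps are treated in [3]. Rates are known under log-Sobolev [4], Poincaré [5] and weak Poincaré inequalities [6], and time-averaged laws converge without such inequalities [7]. First-order expansions of the bias are classical for smooth coefficients [8]; see also [9]. Second-order KL bounds are proved in [10] for Lipschitz Hessians. First-order Wasserstein bounds are proved in [11] for strongly convex potentials with Lipschitz gradients.

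**Related Work:** The decentralized ULA (D-ULA) studied here is due to Parayil et al. [1]. Their Theorem 2 assumes an LSI, a bound on the disagreement between local gradients, and $\delta_2-\delta_1>1/2$. It bounds the KL error of the network average, which no agent holds. An asynchronous variant is analyzed in [12], also under an LSI. Wasserstein bounds for convex problems are available for fixed graphs [13], directed graphs [14], bias-corrected methods [15, 16] and constrained domains [17]. In optimization, [18] expands the bias of decentralized SGD to first order for strongly convex objectives. Centralized high-accuracy samplers such as [19] use rejection steps. Our subject is the plain recursion, with one gradient and one exchange per iteration.

**Contribution:** We leave the algorithm of [1] unchanged and strengthen its main theorem in three ways.

1. We determine exactly which step-size exponents give convergence for all proper posteriors with Lipschitz local gradients. No functional inequality, moment of the target or bound on disagreement is assumed (Theorem 2).
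2. We raise the exponent from $\delta_2-2\delta_1$ to $2(\delta_2-\delta_1)$, for each agent as well as for the average, under a condition weaker than a Poincaré inequality (Theorem 3).
3. We compute the leading constant and prove a matching lower bound for every instance (Corollary 1).

To our knowledge, these are the first KL guarantees for decentralized Langevin sampling beyond log-Sobolev targets. The leading constant is explicit. Unlike [1], we do not make the lower-order terms explicit.

**Notation:** Bold letters denote elements $\mathbf w=(w^1,\dots,w^n)$ of $(\mathbb R^d)^n$. Matrices of size $n\times n$ act on the agent index, and $\ell^\top\mathbf w=\sum_i\ell^iw^i$. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for their sum, and $M=I-\mathbf 1\mathbf 1^\top/n$. A superscript $+$ denotes the pseudoinverse. The norm of $L^q(p^*)$ is $\|\cdot\|_q$, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. Positive constants $C,c$ may change from line to line. They may depend on the problem and on the parameters of the algorithm, but not on the iteration number.

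## 2 Problem formulation

Each of $n\ge2$ agents holds a potential $U_i:\mathbb R^d\to\mathbb R$, consisting of its negative log-likelihood and its share of the negative log-prior. After adjusting an additive constant, the posterior density is
$$p^*=e^{-U},\qquad U=\sum_{i=1}^nU_i. \tag{1}$$
The following assumptions hold throughout.

**Assumption 1.** Each $\nabla U_i$ is Lipschitz, and $\int e^{-U}=1$.

**Assumption 2.** The communication graph is undirected and connected. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

The Hessians $\nabla^2U_i$ then exist almost everywhere and are bounded. They need not be continuous.

## 3 Decentralized unadjusted Langevin algorithm

Put $\mathbf g(\mathbf w)=(\nabla U_i(w^i))_i$, and put $\mathbf g(x)=(\nabla U_i(x))_i$ for $x\in\mathbb R^d$. Given step sizes $\alpha_k,\beta_k$, let $t_k=\sum_{j<k}\alpha_j$. Let $\mathbf B$ be a standard Brownian motion in $(\mathbb R^d)^n$, independent of $\mathbf w_0$, and let $\Delta\mathbf B_k=\mathbf B_{t_{k+1}}-\mathbf B_{t_k}$. The algorithm of [1] is
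$$\mathbf w_{k+1}=W_k\mathbf w_k-n\alpha_k\,\mathbf g(\mathbf w_k)+\sqrt{2n}\,\Delta\mathbf B_k,\qquad W_k=I-\beta_k\mathcal L. \tag{2}$$
We always assume $\mathbb E|\mathbf w_0|^2<\infty$ and the following condition.

**Condition 1.** $\alpha_k=a(k+1)^{-\delta_2}$ and $\beta_k=b(k+1)^{-\delta_1}$, where $a>0$, $0<b<2/\lambda_n$ and $0\le\delta_1<\delta_2<1$.

The average is $\bar w_k=\mathbf 1^\top\mathbf w_k/n$, and the consensus error is $\tilde{\mathbf w}_k=M\mathbf w_k$. Measured on the clock $t_k$, the time needed for consensus is of order
$$\tau_k=\frac{n\alpha_k}{\beta_k}=\frac{na}{b}(k+1)^{-\delta},\qquad \delta=\delta_2-\delta_1 .$$
The next condition is imposed only where stated.

**Condition 2.** $2\delta_2-\delta_1>1$.

Condition 2 is equivalent to $\sum_k\alpha_k\tau_k<\infty$, and it implies $\tau_kt_k\le Ck^{-c}$. Every schedule allowed in [1] satisfies both conditions.

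An *output* is a combination $\ell^\top\mathbf w_k$, where $\ell\in\mathbb R^n$ is fixed and $\mathbf 1^\top\ell=1$. Agent $i$ corresponds to $\ell=e_i$, and the average corresponds to $\ell=\mathbf 1/n$.

## 4 Main Results

Without an LSI, two difficulties arise. First, the consensus error grows with the size of the iterates, and nothing keeps the iterates bounded. We control them by comparing their path with a stationary diffusion. Second, the consensus error perturbs the drift by order $\sqrt{\tau_k}$, whereas we must resolve the density of the output to precision $o(\tau_k)$. We obtain the required cancellation by reversing time on short intervals.

### 4.1 Kullback–Leibler divergence and the mixing profile

Let $F(Y)=\mathrm{KL}(\mathrm{Law}(Y)\,\|\,p^*)$. Let $P_t$ be the semigroup of the Langevin diffusion, with generator $\mathcal A=\Delta-\nabla U\cdot\nabla$. Its mixing profile is
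$$\mathfrak m(t)=\sup_{|f|\le1}\Big\|P_tf-\int f\,dp^*\Big\|_2 .$$
For every target, $\mathfrak m(t)\to0$; see [20] or Lemma S2. For the exact rate we use the condition
$$\mathfrak m(t)\le Ce^{-ct^\theta}\quad\text{for some }\theta\in(0,1]. \tag{WP}$$
An LSI implies a Poincaré inequality, which gives (WP) with $\theta=1$. The weak Poincaré inequalities of [20] give (WP) whenever $U$ differs by a bounded function from $(1+|x|^2)^{s/2}$ with $0<s\le2$.

Our first result controls the consensus error. The bound in [1] is $O(k^{-(\delta_2-2\delta_1)})$ and requires the disagreement assumption.

**Theorem 1.** *Assume Condition 2. For $p\ge1$, let $N_p=p+\|\mathbf w_0\|_{L^{2p}}^2$. Then, for $k\ge1$,*
$$\|\tilde{\mathbf w}_k\|_{L^{2p}}^2\le CN_p\tau_k,\qquad \|\bar w_k\|_{L^{2p}}^2\le CN_pt_k ,$$
*where $C$ depends neither on $p$ nor on the initial law.*

The second result characterizes the schedules that work for every posterior.

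**Theorem 2.**

*(i) Under Condition 2, $F(\ell^\top\mathbf w_k)\to0$ for every output. If $\mathbf w_0$ is sub-Gaussian, then for $k\ge1$,*
$$F(\ell^\top\mathbf w_k)\le C\big(\mathfrak m(ct_k)+1/k\big)^c. \tag{3}$$

*(ii) Suppose that Condition 2 fails. On every graph satisfying Assumption 2, there are potentials on $\mathbb R$ satisfying Assumption 1, with $p^*(x)\propto e^{-\sqrt{1+x^2}}$, such that $F(\bar w_k)\to\infty$ and $F(w^i_k)\to\infty$ for all $i$, from every initial law.*

The target in (ii) is log-concave and satisfies a Poincaré inequality. The divergence is caused by local potentials with curvatures of opposite signs, which Assumption 1 permits.

To state the exact rate, let $b_\infty=\lim_k\beta_k$. Thus $b_\infty=b$ if $\delta_1=0$, and $b_\infty=0$ otherwise. Define
$$\gamma=\frac{b_\infty}{n},\qquad \Gamma=\Big(\mathcal L-\frac{b_\infty}2\mathcal L^2\Big)^+,\qquad H^\ell=\sum_i(\mathcal L^+\ell)^iU_i-\frac12(\ell^\top\Gamma\ell)\,U,$$
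$$\phi_\ell=\frac12\langle\mathbf g,\mathcal L^+\mathbf g\rangle+\frac\gamma4|\nabla U|^2-\frac12\sum_i(\Gamma_{ii}+\gamma)\Delta U_i+\mathcal AH^\ell. \tag{4}$$
The matrix $\Gamma$ is positive definite on $\mathbf 1^\perp$, so $\Gamma_{ii}>0$. For the average, $H^\ell=0$.

**Theorem 3.** *Assume one of the following.*

*(A) The target satisfies an LSI.*

*(B) The target satisfies (WP), Condition 2 holds, and $\mathbf w_0$ has moments of all orders.*

*Then, for every output,*
$$\lim_{k\to\infty}\frac{F(\ell^\top\mathbf w_k)}{\tau_k^2}=\frac12\operatorname{Var}_{p^*}(\phi_\ell)<\infty. \tag{5}$$
*In particular, $F(\ell^\top\mathbf w_k)\le Ck^{-2(\delta_2-\delta_1)}$ for all $k\ge1$.*

Case (A) contains the setting of [1, Theorem 2]. It allows every $a>0$ and does not need Condition 2. By Theorem 2(ii), Condition 2 cannot be dropped from case (B).

**Corollary 1.** *Under (A) or (B), the number $\Lambda=\frac12\max_i\operatorname{Var}_{p^*}(\phi_{e_i})$ is strictly positive. Let $k^*(\epsilon)$ be the first iteration from which all agents have KL error at most $\epsilon$. Then*
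$$k^*(\epsilon)\sim\Big(\frac{n^2a^2\Lambda}{b^2\epsilon}\Big)^{\frac1{2(\delta_2-\delta_1)}}\qquad(\epsilon\to0).$$

With $\delta_1=0$ and $\delta_2$ near $1$, the exponent of $1/\epsilon$ approaches $1/2$. In [1, Corollary 1] it always exceeds $1$. All proofs are in the supplementary sections.

## 5 Examples

### 5.1 Gaussian posterior on a ring

Take $U_i(x)=|x|^2/(2n)$ up to a constant, and take $\delta_1>0$. Then $\phi_{e_i}=\frac12\mathcal L^+_{ii}|x|^2$ up to a constant. On a ring, $\mathcal L^+_{ii}=(n^2-1)/(12n)$, so
$$F(w^i_k)\sim\frac{d\,a^2(n^2-1)^2}{576\,b^2}\,k^{-2(\delta_2-\delta_1)}.$$
For a fixed schedule, the error therefore increases with $n$. The decrease with $n$ in the bound of [1] comes from shrinking $a$ faster than $n^{-2}$.

### 5.2 Bayesian logistic regression

Take a logistic likelihood and independent Student or Cauchy priors on the coefficients. The gradients are Lipschitz and the posterior is proper. Its tails are not Gaussian, so no LSI holds. Theorem 2(i) still gives convergence at every agent, for any division of the data. This includes separable data, for which the posterior may have no mean.

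## 6 Conclusion

D-ULA converges for all proper posteriors with Lipschitz local gradients exactly when $\sum_k\alpha_k^2/\beta_k<\infty$, among the schedules of Condition 1. In the settings of Theorem 3, the KL error of the worst agent is asymptotic to an explicit positive multiple of $(\alpha_k/\beta_k)^2$. We have not determined the sharp rate for polynomial tails, where only (3) applies.

---

# Supplementary Material

Densities are taken relative to $p^*$, and $\bar\rho_k$ denotes the density of $\bar w_k$. Given $\mathbf w_{k-1}$, an output at iteration $k\ge1$ is Gaussian with covariance at least $2\alpha_{k-1}I$. Its density $\rho$ is therefore positive and satisfies
$$\log\rho(x)\le C\big(\log(k+1)+|x|^2\big). \tag{S1}$$
In particular, $F(\ell^\top\mathbf w_k)<\infty$.

Put $\Phi_{k,j}=W_{k-1}\cdots W_jM$, with $\Phi_{k,k}=M$. These matrices are symmetric and commute. Condition 1 gives $|W_hM|\le1-c\beta_h$, and hence $|\Phi_{k,j}|\le\exp(-c\sum_{h=j}^{k-1}\beta_h)$.

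## S1 Useful Lemmas

The first lemma collects standard consequences of Girsanov's theorem.

**Lemma S1.** *On an interval $[s,s']$, let*
$$dY_t=-(\kappa_t\nabla U(Y_t)+\zeta_t)\,dt+\sqrt{2\kappa_t}\,dB_t .$$
*Here $\kappa\ge1$ is a deterministic step function, and $\zeta$ is progressively measurable with $\mathbb E\int|\zeta|^2<\infty$. Let $Y^0$ solve the equation with $\zeta=0$ and the same initial law. Put*
$$D=\exp\Big(\int\frac{\zeta_t\cdot dB_t}{\sqrt{2\kappa_t}}-\int\frac{|\zeta_t|^2}{4\kappa_t}\,dt\Big).$$

*(a) $\mathbb E[D\Psi(Y)]\le\mathbb E\Psi(Y^0)$ for every path functional $\Psi\ge0$.*

*(b) Both $\mathrm{KL}(\mathrm{Law}(Y)\|\mathrm{Law}(Y^0))$ and $F(Y_{s'})-F(Y_s)$ are at most $\frac14\mathbb E\int|\zeta|^2$, the latter when $F(Y_s)<\infty$.*

*(c) If $\int|\zeta|^2\le1$, then (a) is an equality, $\mathbb ED^q\le C_q$ for all real $q$, and $\|D-1\|_{L^p}\le C_p\|(\int|\zeta|^2)^{1/2}\|_{L^{2p}}$.*

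**Proof.** For (a), stop when $\int|\zeta|^2$ reaches $R$, apply Girsanov's theorem, and let $R\to\infty$ using Fatou's lemma.

For bounded $\Psi$, part (a) and Jensen's inequality give $\mathbb E\Psi(Y)\le\log\mathbb Ee^{\Psi(Y^0)}-\mathbb E\log D$. The variational formula for KL gives the first bound in (b). The second follows from the chain rule and data processing, by comparison with the stationary solution.

Part (c) follows from Novikov's criterion and the Burkholder–Davis–Gundy inequality. ∎

We use that the diffusion is reversible, with Dirichlet form $\|\nabla f\|_2^2$ on $H^1(p^*)$ [23]. Write $P_s\nabla^*$ for the adjoint of $\nabla P_s$ in $L^2(p^*)$.

**Lemma S2.**

*(a) For a vector field $J$, $\|P_s\nabla^*J\|_2\le s^{-1/2}\|J\|_2$ and $\|\partial_sP_s\nabla^*J\|_2\le s^{-3/2}\|J\|_2$. For $f\in H^1(p^*)$, $P_s\nabla^*\nabla f=-\mathcal AP_sf$, and its norm is at most $s^{-1}\|f\|_2$.*

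*(b) If $f$ has mean zero, then $\|P_sf\|_2\le2\mathfrak m(s)^{1/2}\|f\|_4$. For $s\ge1$, $\|P_s\nabla^*J\|_2\le C\mathfrak m(s-1)^{1/2}\|J\|_4$.*

*(c) $\mathfrak m(t)$ decreases to zero.*

*(d) The stationary diffusion satisfies $\mathbb E\exp(|X_s-X_0|^2/(8t))\le2^{d/2}$ for $s\le t$.*

*(e) Under (WP), $p^*$ has moments of all orders.*

**Proof.** Part (a) follows from the spectral theorem.

For (b), split $f$ according to whether $|f|\le R$. This gives $\|P_sf\|_2\le R\mathfrak m(s)+\|f\|_4^2/R$, and we optimize over $R$. Next, let $X$ start at $x$. The process $X_t+(1-t)h$ starts at $x+h$ and ends at $X_1$, and its drift differs from the Langevin drift by at most $C|h|$. For small $h$, Lemma S1(c) gives $P_1f(x+h)=\mathbb E[Df(X_1)]$ with $\|D-1\|_{L^4}\le C|h|$. Hence
$$|\nabla P_1f|\le C(P_1|f|^{4/3})^{3/4}.$$
By integration and duality, $\|P_1\nabla^*J\|_4\le C\|J\|_4$. The function $P_1\nabla^*J$ has mean zero, so (b) follows.

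The same gradient bound shows that $\{P_1f:|f|\le1\}$ is precompact in $L^2(p^*)$. The contractions $P_t$ converge strongly to the projection onto $\ker\mathcal A$, which consists of the constants. This proves (c).

Part (d) is the forward–backward argument of [21]. By reversibility, both vectors
$$N_\pm=\pm(X_s-X_0)+\int_0^s\nabla U(X_u)\,du$$
have law $\mathcal N(0,2sI)$. Now use $|X_s-X_0|^2\le(|N_+|^2+|N_-|^2)/2$ and Cauchy–Schwarz.

For (e), choose $R_0$ with $p^*(|x|\le R_0)\ge1/2$. For $R>R_0$,
$$\tfrac12p^*(|x|>R)\le\mathbb P(|X_0|\le R_0,\ |X_R|>R)+\mathfrak m(R)\le2^{d/2}e^{-(R-R_0)^2/(8R)}+\mathfrak m(R).\qquad∎$$

**Lemma S3.** *Let $\nabla f$ be Lipschitz, and put $f^{[s]}(x)=\mathbb Ef(x+\sqrt sG)$ with $G\sim\mathcal N(0,I)$. Then*
$$|f^{[s]}-f^{[s']}|\le C|s-s'|,\qquad|\nabla^2f^{[s]}|\le C,\qquad|\nabla^3f^{[s]}|\le Cs^{-1/2}.$$
*As $s\to0$, the following limits hold in $L^q(p^*)$ for every $q<\infty$:*
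$$\frac{f^{[s]}-f}{s}\to\frac12\Delta f,\qquad\frac{\nabla(f^{[s]}-f)}{\sqrt s}\to0,\qquad\nabla^2f^{[s]}\to\nabla^2f.$$

**Proof.** The bounds follow from the heat equation and the boundedness of $\nabla^2f$. By Rademacher's theorem, $\nabla f$ is differentiable almost everywhere. At such a point, the limits follow from Taylor expansion, from $\mathbb EG=0$, and from
$$\nabla^2f^{[s]}(x)=s^{-1/2}\,\mathbb E\big[(\nabla f(x+\sqrt sG)-\nabla f(x))G^\top\big].$$
All three expressions are uniformly bounded, so dominated convergence applies. ∎

**Lemma S4.** *For $p\ge1$ and $j\le k$, with constants independent of $p$ and of the initial law,*
$$\|\tilde{\mathbf w}_k\|_{L^{2p}}\le Ce^{-c\sum_{h=j}^{k-1}\beta_h}\|\tilde{\mathbf w}_j\|_{L^{2p}}+C\sqrt{p\tau_k}+C\tau_k\max_{j\le h\le k}\|\bar w_h\|_{L^{2p}}.$$

**Proof.** We have $\alpha_h=\beta_h\tau_h/n=o(\beta_h)$ and $\tau_h/\tau_{h+1}=1+o(\beta_h)$. By induction, a nonnegative sequence with $u_{h+1}\le(1-c\beta_h+C\alpha_h)u_h+K\alpha_h$ therefore satisfies
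$$u_k\le C'e^{-c'\sum_{h=j}^{k-1}\beta_h}u_j+C'K\tau_k.$$

Define $\mathbf z_j=0$ and $\mathbf z_{h+1}=W_h\mathbf z_h+\sqrt{2n}M\Delta\mathbf B_h$. Taking $u_h=\mathbb E|\mathbf z_h|^2$ gives $\mathbb E|\mathbf z_h|^2\le C\tau_h$. Since $\mathbf z_h$ is Gaussian, $\|\mathbf z_h\|_{L^{2p}}\le C\sqrt{p\tau_h}$.

Now take $u_h=\|\tilde{\mathbf w}_h-\mathbf z_h\|_{L^{2p}}$. Because $|\mathbf g(\mathbf w)|\le C(1+|\mathbf w|)$, the recursion holds with $K=C(\sqrt p+\max_{j\le h\le k}\|\bar w_h\|_{L^{2p}})$. ∎

## S2 Proof of Theorem 1

Let $B=\mathbf 1^\top\mathbf B/\sqrt n$. For $t\in[t_j,t_{j+1})$, put
$$\bar w(t)=\bar w_j-(t-t_j)\mathbf 1^\top\mathbf g(\mathbf w_j)+\sqrt2(B_t-B_{t_j}).$$
This process has the form of Lemma S1, with $\kappa=1$ and perturbation $\bar\zeta_t=\mathbf 1^\top\mathbf g(\mathbf w_j)-\nabla U(\bar w(t))$. By Assumption 1,
$$|\bar\zeta_t|\le C\big(|\tilde{\mathbf w}_j|+\alpha_j(1+|\bar w_j|)+|B_t-B_{t_j}|\big). \tag{S2}$$
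Lemma S4, started at iteration $0$, gives
$$\|\tilde{\mathbf w}_j\|^2_{L^{2p}}+\|\bar\zeta_t\|_{L^{2p}}^2\le CN_p\tau_j+C\tau_j^2\max_{h\le j}\|\bar w_h\|_{L^{2p}}^2. \tag{S3}$$

Put $A_k=\int_{t_1}^{t_k}|\bar\zeta_t|^2dt$. Let $\Psi$ be a functional of paths on $[t_1,t_k]$ such that $\mathbb Ee^{\Psi(X)}\le2^{d/2}$ for the stationary diffusion $X$. With $D$ as in Lemma S1, consider
$$2^{-d/2}e^{\Psi(\bar w)}D/\bar\rho_1(\bar w_1)\qquad\text{and}\qquad D^{-1}e^{-A_k/2}.$$
The first variable has mean at most one by Lemma S1(a). So does the second, because it is a stochastic exponential. By Markov's inequality, the positive parts of their logarithms have $L^p$ norm at most $p$. Adding the logarithms and using (S1), we obtain
$$\Psi(\bar w)\le C(1+|\bar w_1|^2)+\tfrac12A_k+E_k,\qquad E_k\ge0,\quad\|E_k\|_{L^p}\le2p\ \text{ for all }p\ge1. \tag{S4}$$

By Lemma S2(d), we may take $\Psi(X)=|X_{t_k}-X_{t_1}|^2/(8t_k)$. With $u_k=N_p+\|A_k\|_{L^p}$, this gives
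$$\max_{h\le k}\|\bar w_h\|_{L^{2p}}^2\le Ct_ku_k .$$
Insert this in (S3). Since $\tau_kt_k$ is bounded,
$$u_{k+1}\le u_k+C\alpha_k(N_p\tau_k+\tau_k^2t_ku_k)\le(1+C\alpha_k\tau_k)u_k .$$
Condition 2 now gives $\sup_ku_k\le CN_p$. Both claims follow, together with
$$\|A_\infty\|_{L^p}\le CN_p,\qquad\mathbb E|\bar\zeta_t|^2\le CN_1\tau_j\quad(t_j\le t<t_{j+1}). \tag{S5}$$
∎

## S3 Proof of Theorem 2

### S3.1 The average

Apply (S4) to $\Psi(X)=\log\bar\rho_k(X_{t_k})$. It gives
$$L_k:=(\log\bar\rho_k(\bar w_k))_+\le C(1+|\bar w_1|^2)+\tfrac12A_\infty+E_k,\qquad\|L_k\|_{L^p}\le CN_p. \tag{S6}$$
The $E_k$ are bounded in $L^2$, and the other terms are fixed and integrable. Thus $(L_k)$ is uniformly integrable.

Let $j=\lceil k/2\rceil$. By Lemma S1(b), Pinsker's inequality and (S5),
$$\|\bar\rho_k-P_{t_k-t_j}\bar\rho_j\|_1\le C\sqrt{\tau_kt_k}.$$
For large $k$ we have $t_k-t_j\ge ct_k$. Splitting $\bar\rho_j$ at a level $R>1$ therefore gives
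$$\varepsilon_k:=\|\bar\rho_k-1\|_1\le C\sqrt{\tau_kt_k}+R\,\mathfrak m(ct_k)+2\,\mathbb P(L_j>\log R). \tag{S7}$$
Letting $k\to\infty$ and then $R\to\infty$ shows that $\varepsilon_k\to0$.

We have $u\log u\le2(u-1)$ on $[1,2]$, and $u\le2(u-1)$ on $[2,\infty)$. Hence
$$F(\bar w_k)\le\varepsilon_k+\mathbb E[L_k;\,L_k>\log2],\qquad\mathbb P(L_k>\log2)\le\varepsilon_k .$$
Uniform integrability gives $F(\bar w_k)\to0$.

If $\mathbf w_0$ is sub-Gaussian, then $N_p\le Cp$. Consequently $\mathbb P(L_j>\log R)\le CR^{-c}$ and $F(\bar w_k)\le C\sqrt{\varepsilon_k}$. Taking $R=(\mathfrak m(ct_k)+1/k)^{-1/2}$ in (S7) proves (3) for the average.

### S3.2 A general output

The following construction needs only Condition 1, and it is used again in Section S4. Fix a large $k$, and write
$$T=t_k,\qquad\tau=\tau_k,\qquad\omega=\tfrac14\min(\delta,1-\delta_2).$$
Let $m$ be the largest index with $T-t_m\ge k^\omega$. Then $k-m\le Ck^{1-\omega}$. For $m\le j\le k$, the ratios $\alpha_j/\alpha_k$, $\beta_j/\beta_k$ and $\tau_j/\tau$ are therefore $1+O(k^{-\omega})$.

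Propagate the weights backwards by $\ell_k=\ell$ and $\ell_j=W_j\ell_{j+1}$, as for the absolute probability sequences of consensus theory [24]. For $t\in[t_j,t_{j+1})$, set
$$\ell(t)=\ell_{j+1},\qquad\tilde\ell(t)=M\ell(t),\qquad\kappa_t=n|\ell(t)|^2=1+n|\tilde\ell(t)|^2 .$$
With $\chi_t=e^{-c(T-t)/\tau}$ for a fixed small $c$, we have $|M\ell_j|+|\tilde\ell(t)|\le C\chi_t$.

For the same $t$, define
$$v_t=\ell_j^\top\mathbf w_j-n(t-t_j)\ell_{j+1}^\top\mathbf g(\mathbf w_j)+\sqrt{2n}\,\ell_{j+1}^\top(\mathbf B_t-\mathbf B_{t_j})-1_{\{j=m\}}\frac{t_{m+1}-t}{\alpha_m}\,\ell_m^\top\tilde{\mathbf w}_m .$$
By (2), $v$ is continuous, with $v_{t_m}=\bar w_m$ and $v_T=\ell^\top\mathbf w_k$. It solves
$$dv_t=-(\kappa_t\nabla U(v_t)+\zeta_t)\,dt+\sqrt{2n}\,\ell(t)^\top d\mathbf B_t, \tag{S8}$$
which has the form of Lemma S1. Here
$$\zeta_t=\nabla H_t(v_t)+n\sum_i\ell^i(t)\big[\nabla U_i(w_j^i)-\nabla U_i(v_t)\big]-1_{\{j=m\}}\frac{\ell_m^\top\tilde{\mathbf w}_m}{\alpha_m}, \tag{S9}$$
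$$H_t=n\sum_i\tilde\ell^i(t)U_i-n|\tilde\ell(t)|^2U .$$
Put $Z_t=|\tilde{\mathbf w}_j|+\tau(1+|\bar w_j|)+|\mathbf B_t-\mathbf B_{t_j}|$. Since $|M\ell_m|\le C\alpha_m$,
$$|w_j^i-v_t|\le CZ_t,\qquad|\zeta_t|\le CZ_t+C\chi_t(1+|\bar w_j|). \tag{S10}$$

Now assume Condition 2. Theorem 1 and $\int\chi_t^2\,dt\le C\tau$ give $\mathbb E\int_{t_m}^T|\zeta_t|^2dt\le C\tau T$. By Lemma S1(b),
$$F(\ell^\top\mathbf w_k)\le F(\bar w_m)+C\tau_kt_k .$$
Since $m\sim k$, this proves part (i).

### S3.3 Necessity of Condition 2

Let $u$ be a unit eigenvector of $\mathcal L$ for $\lambda_2$, so that $\sum_iu^i=0$. With $U(x)=\sqrt{1+x^2}+\mathrm{const}$, set
$$U_i(x)=\frac{U(x)}n+\frac K2u^ix^2,\qquad K^2=\frac{5b\lambda_2}{na^2}.$$
Then (2) becomes $\mathbf w_{k+1}=Q_k\mathbf w_k+\mathbf f_k$, where
$$Q_k=I-\beta_k(\mathcal L+\tau_kK\operatorname{diag}u),\qquad|\mathbf f_k|\le\sqrt n\,\alpha_k+\sqrt{2n}\,|\Delta\mathbf B_k|.$$

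Zero is a simple eigenvalue of $\mathcal L$. By second-order perturbation theory, the least eigenvalue of $\mathcal L+sK\operatorname{diag}u$ is $-s^2K^2/(n\lambda_2)+O(s^3)$. Its unit eigenvector $e(s)$ is smooth near $s=0$, with $e(0)=\mathbf 1/\sqrt n$.

Since Condition 2 fails, $\alpha_k\tau_k\ge na^2/(b(k+1))$. For large $k$, the eigenvalue of $Q_k$ on $e(\tau_k)$ is therefore at least $1+4/k$. The other eigenvalues have modulus at most $1-c\beta_k$. Moreover, $|e(\tau_{k+1})-e(\tau_k)|=o(1/k)$.

Let $x_k=e(\tau_k)^\top\mathbf w_k$ and $y_k=|\mathbf w_k-x_ke(\tau_k)|$. Suppose that $k$ is large, that $|\mathbf f_k|\le1$, and that
$$x_k\ge k,\qquad y_k\le x_k/(2\sqrt n). \tag{S11}$$
Using $k\beta_k\to\infty$, we get
$$x_{k+1}\ge\Big(1+\frac3k\Big)x_k-1\ge\Big(1+\frac2k\Big)x_k,\qquad y_{k+1}\le(1-c\beta_k)\frac{x_k}{2\sqrt n}+\frac{2x_k}k\le\frac{x_k}{2\sqrt n}.$$
Thus (S11) holds at $k+1$.

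At a large fixed $k_0$, (S11) has positive probability, because $\mathbf w_{k_0}$ has a positive Lebesgue density. The independent event that $\sqrt{2n}|\Delta\mathbf B_k|\le1/2$ for all $k\ge k_0$ also has positive probability, by Gaussian tail bounds. On the intersection, $w_k^i\ge k/(4\sqrt n)$ for all $i$ and all large $k$.

A fixed positive mass thus escapes to infinity, for each agent and for the average. The data-processing bound $F(Y)\ge\mathbb P(Y>R)\log(1/p^*(x>R))-\log2$ proves part (ii). ∎

## S4 Proof of Theorem 3

We use the construction of Section S3.2. Condition (WP) holds in both cases (A) and (B). Put
$$S=(\log k)^{2/\theta},\qquad\hat\tau=\tau(\log k)^2,\qquad\sigma(u,t)=\int_u^t\kappa_s\,ds,$$
so that $t-u\le\sigma(u,t)\le C(t-u)$.

A quantity is *negligible* if it is $O(k^{-N})$ for every $N$. We write $Y\prec u$, or $Y=O_\prec(u)$, if $\|Y\|_{L^p}\le C_{p,\iota}k^\iota u$ for all $p\ge1$ and $\iota>0$. This notation also applies to deterministic $Y$, and it absorbs powers of $\log k$. All estimates are uniform in the time variables.

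The proof uses two lemmas, which are proved in Section S4.1.

**Lemma S5.** *There is an event $\Omega_0$, determined by the history up to $t_m$ and with complement of negligible probability, such that the following hold under $\mathbb Q=\mathbb P(\,\cdot\mid\Omega_0)$.*

*(i) The density of $\bar w_m$ is at most $2\exp(k^{\theta\omega/2})$.*

*(ii) For some $c_0>0$ and all $m\le j\le k$, we have $\tilde{\mathbf w}_j\prec\sqrt\tau$ and $\sqrt\tau(1+|\bar w_j|)\prec k^{-c_0}$.*

*In addition, under the original measure:*

*(iii) $\mathbb E[|\mathbf w_k|^2;E]$ is negligible whenever $\mathbb P(E)$ is negligible.*

In Steps 1–4 we work under $\mathbb Q$. The increments of $\mathbf B$ after $t_m$ are still Brownian.

**Step 1: A modified process with bounded density norms.** By (S10) and Lemma S5(ii), $Z_t\prec\sqrt\tau$ and
$$\int_{t_m}^T|\zeta_t|^2dt\prec\tau k^\omega+k^{-2c_0}.$$
This integral therefore reaches $1$ with negligible probability. Let $\zeta'$ equal $\zeta$ until $\int_{t_m}^t|\zeta|^2$ reaches $1$, and let it vanish afterwards. Let $X$ solve (S8) with $\zeta'$ in place of $\zeta$ and with $X_{t_m}=\bar w_m$. Then $X=v$ and $\zeta'=\zeta$ outside an event of negligible probability.

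Let $\rho_t$ be the density of $X_t$. Take $t\ge T-k^\omega/2$ and $q\ge2$, and write $\sigma=\sigma(t_m,t)$. Interpolation, Lemma S5(i) and (WP) give
$$\|P_\sigma\rho_{t_m}-1\|_q\le2\|\rho_{t_m}\|_\infty\,\mathfrak m(\sigma)^{2/q}\to0 .$$
Let $q'$ be conjugate to $q$. For $f\ge0$, Lemma S1(c) and two applications of Hölder's inequality give
$$\mathbb Ef(X_t)\le C_q\Big(\int f^{q'}P_\sigma\rho_{t_m}\,dp^*\Big)^{1/q'}\le C_q\|f\|_{(q')^2}.$$
Since $q$ is arbitrary, duality yields, for large $k$,
$$\|\rho_t\|_q\le C_q\qquad(q<\infty,\ t\ge T-k^\omega/2). \tag{S12}$$

From now on, all times lie in $[T-8S,T]$. Lemma S2(e) and (S12) give $X_t\prec1$. The moments of $v_t$ and $\zeta_t$ are polynomially bounded in $k$, so $v_t-X_t$ and $\zeta_t-\zeta'_t$ are negligible in every $L^p$. By (S10), for $t\in[t_j,t_{j+1})$ and $0\le t-u\le2\hat\tau$,
$$\mathbf w_j\prec1,\qquad w_j^i-X_t\prec\sqrt\tau,\qquad\zeta'_t\prec\sqrt\tau+\chi_t,\qquad X_t-X_u\prec\sqrt\tau. \tag{S13}$$

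**Step 2: Duhamel's formula.** For a random vector $Y$, put $\mathcal J_t[Y](x)=\rho_t(x)\,\mathbb E[Y\mid X_t=x]$. Cauchy–Schwarz and (S12) give
$$\|\mathcal J_t[Y]\|_2^2\le\|\rho_t\|_3^{3/2}\|Y\|_{L^4}^2\le C\|Y\|_{L^4}^2. \tag{S14}$$
Let $J_t=\mathcal J_t[\zeta'_t]$, and let $t_\circ$ be the last grid point not exceeding $t-S$.

For $f\in C_c^\infty$, apply Itô's formula to $P_{\sigma(u,t)}f(X_u)$. This is justified because $P_sf$ is $C^{1,2}$ for $s>0$, by interior parabolic regularity, and has a bounded gradient on bounded time intervals. We obtain
$$\rho_t-1=P_{\sigma(t_\circ,t)}(\rho_{t_\circ}-1)-\int_{t_\circ}^tP_{\sigma(u,t)}\nabla^*J_u\,du. \tag{S15}$$
The first term is negligible in $L^2(p^*)$, by Lemma S2(b) and the choice of $S$.

By (S13) and (S14), $\|J_u\|_2\prec\sqrt\tau+\chi_u$. Integrating this against $(t-u)^{-1/2}$ gives
$$\|\rho_t-1\|_2\prec\sqrt\tau\qquad(t\ge T-6S). \tag{S16}$$

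**Step 3: Improving the bound.** For $t\in[t_j,t_{j+1})$, let $\vartheta_t=(t-t_j)/\alpha_j$. For $\vartheta\in[0,1]$, define
$$V_\vartheta=\tfrac12\langle\mathbf g,\mathcal L^+\mathbf g\rangle+\tfrac12\gamma\vartheta|\nabla U|^2,\qquad\Xi_\vartheta=\sum_i\big(U_i^{[\tau(\Gamma_{ii}+2\gamma\vartheta)]}-U_i\big)-\tau V_\vartheta .$$
By Lemma S3, uniformly in $\vartheta$,
$$\|\Xi_\vartheta\|_4\le C\tau,\qquad\|\nabla\Xi_\vartheta\|_2=o(\sqrt\tau). \tag{S17}$$

**Lemma S6.** *Let $t\ge T-5S$ and $\lambda\in\{\sqrt\tau,\tau\}$. Suppose that $\|\rho_u-1\|_2\prec\lambda$ for $u\in[t-2\hat\tau,t]$. Then*
$$J_t=\nabla H_t+\nabla\Xi_{\vartheta_t}+\nabla f_t+R_t+R'_t,$$
*where*
$$\|f_t\|_2\le C\tau(k^{-c}+\chi_t),\qquad\|\nabla f_t\|_2=o(\sqrt\tau),$$
$$\|R_t\|_2\prec\lambda\sqrt\tau+\lambda1_{\{t>T-\hat\tau\}},\qquad\|R'_t\|_4=o(\tau).$$

By (S16), we may use the lemma with $\lambda=\sqrt\tau$. Insert it into (S15) and apply Lemma S2(a).

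Each $U_i$ belongs to the $L^2$ domain of $\mathcal A$, because $U_i\in H^1(p^*)$ and $\mathcal AU_i\in L^2(p^*)$. Hence $\|\mathcal AH_u\|_2\le C\chi_u$, and the $H$ term contributes $O(\tau)$. The $\Xi$ and $f$ terms contribute at most
$$C\int_0^{2S}\min\big(\tau/s,\sqrt{\tau/s}\big)\,ds\prec\tau .$$
The $R$ term contributes $O_\prec(\lambda\sqrt\tau)$, and the $R'$ term contributes $O_\prec(\tau)$. Therefore
$$\|\rho_t-1\|_2\prec\tau\qquad(t\ge T-3S).$$

**Step 4: The leading term.** We can now use Lemma S6 with $\lambda=\tau$ in (S15) at $t=T$. Write $\sigma_u=\sigma(u,T)$. We take the five terms in turn.

*The terms $R$ and $R'$.* The first contributes $O_\prec(\tau^{3/2})=o(\tau)$. By Lemma S2(a,b), the second contributes at most
$$o(\tau)\Big(\int_0^1s^{-1/2}ds+\int_1^\infty\mathfrak m(s-1)^{1/2}ds\Big)=o(\tau).$$

*The term $f$.* For any fixed $K\ge1$, its contribution is at most
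$$o(\sqrt\tau)\int_0^{K\tau}s^{-1/2}ds+C\tau\int_{K\tau}^{2S}\big(k^{-c}+e^{-cs/\tau}\big)\frac{ds}s\le o(\tau)+C\tau e^{-cK}.$$
Since $K$ is arbitrary, the contribution is $o(\tau)$.

*The term $H$.* Suppose that $m\le j'<j\le k$ and $t_j-t_{j'}\ge\hat\tau/2$. Then $\Phi_{j,j'}$ is negligible, and sums over $j'\le h<j$ satisfy
$$\sum\alpha_h|\Phi_{j,h+1}|\le C\tau,\quad\sum n\alpha_h\Phi_{j,h+1}=\tau\mathcal L^++O(\tau k^{-c}),\quad\sum2n\alpha_h\Phi_{j,h+1}^2=\tau\Gamma+O(\tau k^{-c}). \tag{S18}$$
The first bound is a geometric series. For the other two, use $n\alpha_h=\tau_h\beta_h$ and telescope the identities
$$\Phi_{j,h+1}-\Phi_{j,h}=\beta_h\mathcal L\,\Phi_{j,h+1},\qquad\Phi_{j,h+1}^2-\Phi_{j,h}^2=2\beta_h\big(\mathcal L-\tfrac12\beta_h\mathcal L^2\big)\Phi_{j,h+1}^2 .$$

The function $\mathcal AH_u$ is a combination of the fixed functions $\mathcal AU_i$ with coefficients $O(\chi_u)$. Also, $\tilde\ell(u)=\Phi_{k,h+1}\ell$ on $[t_h,t_{h+1})$. Strong continuity of $P_s$ and (S18) give
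$$\int_{t_\circ}^TP_{\sigma_u}\mathcal AH_u\,du=\int_{t_\circ}^T\mathcal AH_u\,du+o(\tau)=\tau\mathcal AH^\ell+o(\tau).$$

*The term $\Xi$.* Let $\bar\Xi=\int_0^1\Xi_\vartheta\,d\vartheta$. The integral of $\Xi_{\vartheta_u}-\bar\Xi$ over each grid interval is zero. On $[t_j,t_{j+1})$ with $h=k-1-j\ge1$, we may therefore subtract $P_{\sigma_{t_{j+1}}}$ from $P_{\sigma_u}$. By Lemma S2(a) and (S17), this interval contributes at most
$$C\alpha_k^2(h\alpha_k)^{-3/2}\,o(\sqrt\tau).$$
The last interval contributes $\sqrt{\alpha_k}\,o(\sqrt\tau)$. Summing over $h$ shows that replacing $\Xi_{\vartheta_u}$ by $\bar\Xi$ costs $o(\tau)$.

Replacing $du$ by $\kappa_u\,du$ costs at most $o(\sqrt\tau)\int\chi_u^2(T-u)^{-1/2}du=o(\tau)$. What remains is
$$\int_0^{\sigma_{t_\circ}}\mathcal AP_s\bar\Xi\,ds=P_{\sigma_{t_\circ}}\bar\Xi-\bar\Xi=\int\bar\Xi\,dp^*-\bar\Xi+o(\tau).$$
By Lemma S3, $-\bar\Xi/\tau$ converges in $L^2(p^*)$ to $\phi_\ell-\mathcal AH^\ell$.

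The function $\mathcal AH^\ell$ has mean zero. Collecting the terms, we have proved
$$\|\rho_T-1-\tau\phi\|_2=o(\tau),\qquad\phi=\phi_\ell-\int\phi_\ell\,dp^*. \tag{S19}$$

**Step 5: Return to the algorithm.** Let $\rho$ be the density of $\ell^\top\mathbf w_k$ under $\mathbb P$. By Lemma S5 and Step 1, $\|\rho-\rho_T\|_1$ is negligible. The set $E=\{|\rho-\rho_T|>\tau^2\}$ therefore has negligible $p^*$-measure. Its probability under the output law is also negligible, since
$$\int_E\rho\,dp^*\le\|\rho-\rho_T\|_1+\|\rho_T\|_2\,p^*(E)^{1/2}.$$

Write $F(\ell^\top\mathbf w_k)=\int\mathsf h(\rho)\,dp^*$, where $\mathsf h(u)=u\log u-u+1$. We have $0\le\mathsf h(u)\le1+u(\log u)_+$. By (S1) and Lemma S5(iii), the integral over $E$ is negligible.

By (S19), the functions $g_k=1_{E^c}(\rho-1)/\tau$ converge to $\phi$ in $L^2(p^*)$. Hence $\tau^{-2}\mathsf h(1+\tau g_k)\to\phi^2/2$ in measure. These functions are bounded by $g_k^2$, so they are uniformly integrable. It follows that
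$$\tau^{-2}\int_{E^c}\mathsf h(\rho)\,dp^*\to\tfrac12\|\phi\|_2^2 ,$$
which proves (5). ∎

### S4.1 Lemmas used in the proof of Theorem 3

**Proof of Lemma S5.** Let $\Omega_1=\{\log\bar\rho_m(\bar w_m)\le k^{\theta\omega/2}\}$. Any $\Omega_0\subseteq\Omega_1$ of probability at least $1/2$ satisfies (i).

*Case (B).* Take $\Omega_0=\Omega_1$. Its complement has negligible probability by (S6). Theorem 1 and $\tau_kt_k\le Ck^{-c}$ give (ii). Theorem 1 and Cauchy–Schwarz give (iii).

*Case (A).* An LSI with constant $c_{\rm LS}$ implies, for every law $\mu$,
$$\mathrm{KL}(\mu P_t\|p^*)\le e^{-2c_{\rm LS}t}\,\mathrm{KL}(\mu\|p^*),\qquad\mathcal W_2^2(\mu,p^*)\le\frac2{c_{\rm LS}}\mathrm{KL}(\mu\|p^*),$$
where $\mathcal W_2$ is the Wasserstein distance [22, 23]. Start the diffusion $Y$ from $\mathcal N(x,I)$, whose KL divergence from $p^*$ is at most $C(1+|x|^2)$. Then $\|Y_t\|_{L^2}\le C+Ce^{-c_{\rm LS}t}|x|$.

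Let $\Theta_t$ be the flow of $\dot x=-\nabla U(x)$. Gronwall's lemma gives $\|Y_t-\Theta_t(x)\|_{L^2}\le C_t$, uniformly in $x$. We can therefore fix $t_*>0$ such that
$$|\Theta_t(x)|\le|x|/4+C\qquad(t_*\le t\le t_*+a).$$

Condition on $\mathbf w_0$, and divide the iterations into blocks $[j,j']$ with $t_*\le t_{j'}-t_j\le t_*+a$. Let $u_j=\|\bar w_j\|_{L^{2p}}+\|\tilde{\mathbf w}_j\|_{L^{2p}}$. Since $|W_h|\le1$, the discrete Gronwall lemma gives $\|\mathbf w_h\|_{L^{2p}}\le C(u_j+\sqrt p)$ within the block. The exponential factor in Lemma S4 is at most $e^{-c(t_h-t_j)/\tau_j}$. That lemma and (S2) thus give, for large $j$,
$$\|\tilde{\mathbf w}_{j'}\|_{L^{2p}}+\int_{t_j}^{t_{j'}}\|\bar\zeta_t\|_{L^{2p}}\,dt\le C\tau_ju_j+C\sqrt p .$$
By Gronwall's lemma again,
$$|\bar w_{j'}-\Theta_{t_{j'}-t_j}(\bar w_j)|\le C\int_{t_j}^{t_{j'}}|\bar\zeta_t|\,dt+C\sup_{t_j\le t\le t_{j'}}|B_t-B_{t_j}| .$$
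Hence $u_{j'}\le(\frac14+C\tau_j)u_j+C\sqrt p$. Iterating over the blocks gives, for some $c_1>0$ and all $j$,
$$\mathbb E\big[|\mathbf w_j|^{2p}\mid\mathbf w_0\big]^{1/(2p)}\le C\sqrt p+Ce^{-c_1t_j}|\mathbf w_0|. \tag{S20}$$

Take $\Omega_0=\Omega_1\cap\{|\mathbf w_0|\le e^{c_1t_{\lceil k/2\rceil}}\}$. The second event fails with negligible probability, by Markov's inequality. On that event, (S20) bounds all conditional moments of $\mathbf w_j$ for $j\ge k/2$. By (S1), $\Omega_1$ then also fails with negligible probability. Lemma S4, started at $\lceil k/2\rceil$, gives (ii). Finally, conditional Cauchy–Schwarz and (S20) give
$$\mathbb E[|\mathbf w_k|^2;E]\le C\,\mathbb P(E)^{1/2}+Ce^{-2c_1t_k}\,\mathbb E|\mathbf w_0|^2,$$
which proves (iii). ∎

**Proof of Lemma S6.** Conditioning the drift error on the current position is also the starting point of [10] for centralized ULA. Here we evaluate the conditional expectation by time reversal.

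Let $t\in[t_j,t_{j+1})$, and let $t'$ be the last grid point not exceeding $t-\hat\tau$. Define deterministic vectors on $[t',t]$ by
$$K^i(u)=\begin{cases}\Phi_{j,h+1}(e_i-\ell_j),&u\in[t_h,t_{h+1}),\ h<j,\\-\ell_{j+1},&u\in[t_j,t],\end{cases}$$
and put
$$\mu^i=n\int K^i\,du,\qquad\nu^i=2n\int K^i(u)^\top\ell(u)\,du,\qquad s^i=2n\int|K^i|^2du .$$
We have $t-t_j=\tau\gamma\vartheta_t+O(\tau k^{-c})$, and $K^i(u)\perp\mathbf 1$ for $u<t_j$. By (S18), up to errors $O(\tau(k^{-c}+\chi_t))$,
$$\mu^i=\tau(\mathcal L^+e_i-\gamma\vartheta_t\mathbf 1),\qquad\nu^i=-2\tau\gamma\vartheta_t,\qquad s^i=\tau(\Gamma_{ii}+2\gamma\vartheta_t). \tag{S21}$$

*Local representation.* We have $w_j^i-\ell_j^\top\mathbf w_j=(e_i-\ell_j)^\top\tilde{\mathbf w}_j$. Unroll (2) back to $t'$, and let $h(u)$ be the index of the grid interval containing $u$. Up to a term negligible in every $L^p$,
$$w_j^i-v_t=\int_{t'}^tK^i(u)^\top\big(\sqrt{2n}\,d\mathbf B_u-n\,\mathbf g(\mathbf w_{h(u)})\,du\big).$$

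On $[t',t]$, set $d\mathbf B'_u=d\mathbf B_u-\sqrt{n/2}\,\kappa_u^{-1}\ell(u)\,\zeta'_u\,du$. Then
$$dX_u=-\kappa_u\nabla U(X_u)\,du+\sqrt{2n}\,\ell(u)^\top d\mathbf B'_u. \tag{S22}$$
Let $D$ be the density of Lemma S1 for this interval. Under $D\mathbb Q$, the process $\mathbf B'$ has Brownian increments independent of the past before $t'$. By Lemma S1(c) and (S13), $D-1\prec\tau+\sqrt\tau\chi_t$.

Put $G^i=\sqrt{2n}\int K^{i\top}d\mathbf B'$. By (S13),
$$w_j^i=X_t+G^i-\mu^{i\top}\mathbf g(X_t)+O_\prec(\tau^{3/2}+\tau\chi_t).$$
Define
$$\xi=n\sum_i\ell^i(t)\Big[\nabla U_i\big(X_t+G^i-\mu^{i\top}\mathbf g(X_t)\big)-\nabla U_i(X_t)\Big].$$
Then $\xi\prec\sqrt\tau$, and (S9) gives
$$\zeta'_t=\nabla H_t(X_t)+D\xi+O_\prec(\tau^{3/2}+\tau\chi_t).$$
Note that $\chi_t$ is negligible for $t\le T-\hat\tau$. By (S14), the image under $\mathcal J_t$ of the last error can be placed in $R_t$.

*Reduction to the stationary diffusion.* Let $\mathbb P^\circ$ be the law under which $X_{t'}\sim p^*$, $\mathbf B'$ is an independent Brownian motion, and $X$ solves (S22). The variable $\xi$ depends only on $X_t$ and the increments of $\mathbf B'$. Therefore
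$$\mathcal J_t[\nabla H_t(X_t)+D\xi](x)=\rho_t(x)\nabla H_t(x)+\mathbb E^\circ[\rho_{t'}(X_{t'})\,\xi\mid X_t=x].$$

Interpolate the hypothesis $\|\rho_u-1\|_2\prec\lambda$ with (S12). For each $\iota>0$, this gives some $q>2$ with $\|\rho_u-1\|_q\le Ck^\iota\lambda$. We also have $\xi\prec\sqrt\tau$ under $\mathbb P^\circ$, and $|\nabla H_t(x)|\le C\chi_t(1+|x|)$. By Hölder's inequality, replacing both densities by $1$ costs $O_\prec(\lambda\sqrt\tau+\lambda\chi_t)$ in $L^2(p^*)$. We place this in $R_t$.

*Time reversal.* Under $\mathbb P^\circ$, define
$$d\hat{\mathbf B}_u=d\mathbf B'_u-\sqrt{2n}\,\ell(u)\nabla U(X_u)\,du .$$
Its component orthogonal to $\ell(u)$ equals that of $\mathbf B'$, and is independent of the whole path $X$. Its component along $\ell(u)$ is determined by
$$\sqrt{2n}\,\ell(u)^\top d\hat{\mathbf B}_u=dX_u-\kappa_u\nabla U(X_u)\,du .$$
By reversibility, this is, up to sign, the noise that drives the time-reversed diffusion started at $X_t$. Hence the increments of $\hat{\mathbf B}$ on $[t',t]$ are Brownian and independent of $X_t$.

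Under $\mathbb P^\circ$ we also have $X_u-X_t\prec\sqrt\tau$. It follows that
$$G^i=\hat G^i+\nu^i\nabla U(X_t)+O_\prec(\tau^{3/2}),$$
where $\hat G^i\sim\mathcal N(0,s^iI)$ is independent of $X_t$.

Put $y^i(x)=\mu^{i\top}\mathbf g(x)-\nu^i\nabla U(x)$ and $\psi_t=n\sum_i\ell^i(t)(U_i^{[s^i]}-U_i)$. Up to $O_\prec(\tau^{3/2})$ in $L^2(p^*)$,
$$\mathbb E^\circ[\xi\mid X_t=x]=\nabla\psi_t(x)+n\sum_i\ell^i(t)\Big[\nabla U_i^{[s^i]}(x-y^i(x))-\nabla U_i^{[s^i]}(x)\Big]. \tag{S23}$$

*Identification of the terms.* Set $f_t=\psi_t-\tau V_{\vartheta_t}-\Xi_{\vartheta_t}$. The two bounds on $f_t$ follow from (S21), Lemma S3 and $n\ell^i(t)=1+O(\chi_t)$. It remains to compare the sum in (S23) with $-\tau\nabla V_{\vartheta_t}$.

If $t>T-\hat\tau$, both are $O(\tau(1+|x|))$. We place their difference in $R_t$ and set $R'_t=0$.

If $t\le T-\hat\tau$, then $\chi_t$ is negligible and $s^i\asymp\tau$. By Lemma S3, the $i$-th bracket equals $-\nabla^2U_i^{[s^i]}y^i+O(|y^i|^2/\sqrt\tau)$, and $\nabla^2U_i^{[s^i]}\to\nabla^2U_i$ in $L^8(p^*)$. By (S21), the sum therefore equals
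$$-\tau\sum_i\nabla^2U_i\,\big[(\mathcal L^+\mathbf g)^i+\gamma\vartheta_t\nabla U\big]+o(\tau)=-\tau\nabla V_{\vartheta_t}+o(\tau)$$
in $L^4(p^*)$. This last error is $R'_t$. ∎

## S5 Proof of Corollary 1

Suppose that $\Lambda=0$, so that every $\phi_{e_i}$ is constant almost everywhere. Then $\mathcal A(H^{e_i}-H^{e_1})$ is constant and has mean zero, so it vanishes. Hence $H^{e_i}-H^{e_1}$ is constant for each $i$.

Let $q=(\Gamma_{ii})_i$ and $\bar q=\mathbf 1^\top q/n>0$. Applying $\mathcal L$ to the vector $(H^{e_i})_i$ gives
$$U_i=u^iU+\mathrm{const},\qquad u=\mathbf 1/n+\tfrac12\mathcal Lq .$$
Averaging (4) over $\ell=e_1,\dots,e_n$ now shows that $a_1|\nabla U|^2-a_2\Delta U$ is constant, where
$$a_1=\tfrac12u^\top\mathcal L^+u+\tfrac14\gamma+\tfrac12\bar q>0,\qquad a_2=\bar q+\tfrac14q^\top\mathcal Lq+\tfrac12\gamma>0 .$$
Thus $f=e^{-a_1U/a_2}$ satisfies $\Delta f=\eta f$ in the sense of distributions, for some real $\eta$.

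The function $f$ is bounded. Indeed, if $L$ is a Lipschitz constant of $\nabla U$, then
$$1=\int e^{-U(x+h)}\,dh\ge e^{-U(x)}\int e^{-\nabla U(x)\cdot h-L|h|^2/2}\,dh\ge(2\pi/L)^{d/2}e^{-U(x)} .$$
Its Gaussian smoothing therefore satisfies $f^{[s]}=e^{\eta s/2}f$. For $s\ge1$ we have $cs^{-d/2}\le f^{[s]}(0)\le\sup f$, which forces $\eta=0$. By Liouville's theorem, $f$ is constant. This contradicts the integrability of $e^{-U}$.

Hence $\Lambda>0$. Theorem 3 gives $\max_iF(w_k^i)\sim\Lambda(na/b)^2k^{-2\delta}$, and solving for $k$ gives the formula for $k^*(\epsilon)$. ∎
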